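# Misspecification, Dependence, and the Limits of Superpopulation Inference for Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimates from network samples of different sizes are comparable only if they aim at the same quantity. D'Amour and Airoldi made this a criterion for superpopulation inference and showed that maximum likelihood can violate it when a model gets the sparsity of the population wrong. This leaves open whether better models could meet it.

We show that, under broad conditions, no likelihood that makes use of dependence between dyads can. We consider smooth parametric models for undirected networks with finitely many dyad values. Every network has positive probability, actors are sampled uniformly, and the Fisher information is nonsingular at some sample size $k$. On an infinite exchangeable population, the likelihood target is the same at all sizes $n\ge k$, under all small misspecifications, if and only if the likelihood is that of independent dyads up to a parameter-free factor. For binary networks, only the Erdős–Rényi model qualifies. The equivalence also holds on a finite population, however sparse, if the model leaves the law of a single dyad free and the population size exceeds a constant depending only on $k$ and the number of dyad values. No exponential-family or latent-variable form is assumed. For every other model in these two settings, no regular estimating equation is both stable and efficient.

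## 1 Introduction

Network data often arrive in collections, with one friendship network per school or one collaboration network per city. The natural analysis fits one generative model to each network and compares the estimates. The samples differ in size and the model is never exactly right. The comparison is therefore meaningful only if the target of a misspecified fit does not change with the number of actors.

D'Amour and Airoldi [4] made this requirement precise. They call the maximizer of the expected log-likelihood the *effective estimand*, and require it to be *stable* across samples from one population. They trace one failure of stability to misspecified sparsity and repair it, for a class of processes, with a zero-truncated likelihood. They present the repair as temporary, pending better probability models. Behind their work lies a general question: **which network models are stable?**

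One family clearly is. Suppose that the probability of a network $G$ on $n$ actors has the form

$$P_{\theta,n}(G)=h_n(G)\prod_{i<j}q_\theta(G_{ij}), \tag{1}$$

where $q_\theta$ is the law of one dyad and $h_n$ does not involve $\theta$. Then, up to an additive constant, the expected log-likelihood is $\binom n2$ times a fixed function of $\theta$.

We prove that there are no others, among smooth, positive, finite-valued models with nonsingular information under uniform sampling of actors. This holds for infinite exchangeable populations. It also holds for large finite populations when the model leaves the dyad law free, which for binary ties just means that it has a density parameter. The second case places no restriction on sparsity. In these settings, modelling sparsity correctly cannot remove the instability.

### 1.1 A running example: the sparse blockmodel

Give each of $N$ actors an independent uniform hidden sign $\xi_i$. Join $i$ and $j$ with probability $c(1+\theta\xi_i\xi_j)/N$, where $0<\theta<1$. An investigator samples $n$ actors and fits $(c,\theta)$ by the exact marginal likelihood.

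This analysis avoids the known pitfalls. The model is sparse, its laws at different sample sizes are consistent, and three actors already give nonsingular information. Nevertheless, once $N$ exceeds an absolute constant, there are populations arbitrarily close to the model, with exactly the model's density, for which the target depends on $n$. We return to this example in Section 5.4.

### 1.2 Related work

The moving target theorem of [4] gives a sufficient condition for instability, and the stability theorem there assumes a correctly specified conditional model. Jaeger and Schulte [7] ask when the maximizer of the expected subsample log-likelihood equals the MLE from a fixed larger network. They show by example that projectivity is not enough, and prove that a "linear and separable" log-likelihood is sufficient. The easy direction of our theorem is their argument. The hard direction is a converse for the superpopulation version of their question. We know of no earlier necessary condition of this generality.

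Shalizi and Rinaldo [15] characterize the exponential families with size-independent natural parameters that are projective; see also [10]. Latent-variable models escape their theorem because they are projective by construction. Our theorem applies to these models as well. Size adjustments for nonprojective models appear in [8] and [9]. Mardia et al. [12] give sufficient conditions for composite likelihood to be fully efficient, whereas Corollary 4 gives a necessary one.

Lemma 1 is a quantitative form of the linear independence of subgraph densities [11]. Lemma 2 is the network version of Halmos's uniqueness theorem for symmetric unbiased estimators [6]. The main argument uses theorems of Ax [1], Brownawell and Masser [2], and Nikiforov [14], each stated where it is needed.

### 1.3 Contributions

Section 2 shows that a stable score is a U-statistic whose kernel is a rational function of the sample size. Section 3 shows that this score must be a sum of subnetwork terms that do not involve the sample size at all. Section 4 eliminates the terms on three or more actors and proves the main theorem. Section 5 derives consequences, including a uniqueness property of the truncated likelihood of [4]. The two algebraic proofs are in the appendices.

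### 1.4 Technical notes

Dyads take values in a finite set $\mathcal Y$ with a distinguished element $0$. Let $\mathcal G_n$ be the set of undirected $\mathcal Y$-valued networks on $[n]$, and let $G_J$ be the subnetwork induced on $J$. Functions on $\mathcal G_n$ are taken to be invariant under relabelling, and $\|\cdot\|$ is the maximum norm. We drop the size subscript when the argument determines it.

## 2 Superpopulation Stability

### 2.1 Models

Fix $k\ge2$ and a population size $N$ with $2k\le N\le\infty$. Let $\Theta\subset\mathbb R^d$ be open and connected, with $d\ge1$. A *model* assigns a law $P_{\theta,n}$ on $\mathcal G_n$ to each $\theta\in\Theta$ and each finite $n\le N$. Write

$$S_n=\nabla_\theta\log P_{\theta,n},\qquad \mathcal I_n=\mathbb E_\theta S_nS_n^\top,\qquad q_\theta=P_{\theta,2}.$$

We assume throughout:

(A1) The laws are invariant under relabelling, and $P_{\theta,n}$ is the marginal of $P_{\theta,n+1}$.

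(A2) Each $P_{\theta,n}(G)$ is positive and twice continuously differentiable in $\theta$.

(A3) $\mathcal I_k$ is nonsingular for all $\theta$.

For finite $N$, any law on $N$ actors satisfies (A1) once actors are sampled uniformly at random. The law may be arbitrarily sparse and dependent. Positivity keeps the expected log-likelihood finite under every truth. For finite $N$ we will also use:

(A4) The map $\theta\mapsto q_\theta$ has rank $|\mathcal Y|-1$ on a dense subset of $\Theta$.

By (A1), $S_m=\mathbb E_\theta[S_n\mid Y_{[m]}]$ for $m\le n$. Hence $\mathcal I_n$ is nonsingular for $n\ge k$, and we put $\psi_n=\mathcal I_n^{-1}S_n$.

### 2.2 The stability criterion

Let $Q$ be any exchangeable law on the population, and suppose the truth is $(1-\epsilon)P_\theta+\epsilon Q$. By the implicit function theorem, for small $\epsilon$ the expected log-likelihood at size $n\ge k$ has a unique local maximizer $\bar\theta_n(\epsilon)$ near $\theta$, and

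$$\bar\theta_n'(0)=\mathbb E_Q\psi_n. \tag{2}$$

Any global maximizer has Kullback–Leibler divergence $O(\epsilon)$ from $P_{\theta,n}$. So whenever $\theta$ is well separated from other parameters in that divergence, $\bar\theta_n(\epsilon)$ is the effective estimand of [4].

**Definition 1** (Stability). *A model is* stable at $\theta$ *if, for every $Q$, the derivative (2) is the same for all finite $n$ with $k\le n\le N$. It is* stable *if this holds at every $\theta$.*

This asks for invariance only to first order and only near the model, which strengthens a negative result.

### 2.3 Local statistics

For $f$ on $\mathcal G_j$ and $n\ge j$, let

$$U_nf(G)=\binom nj^{-1}\sum_{|J|=j}f(G_J).$$

Then $U_nU_m=U_n$ for $m\le n$. A function on $\mathcal G_n$ is *$k$-local* if it is $U_n$ of a function on $\mathcal G_k$.

For $g\in\mathcal G_j$, let $g^{(n)}$ be $g$ with $n-j$ isolated actors added. For $f$ on $\mathcal G_n$, define

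$$\hat f(g)=\sum_{I\subset[j]}(-1)^{j-|I|}f\big((g_I)^{(n)}\big).$$

**Lemma 1.** *There is $c=c(k,\mathcal Y)>0$ such that the following hold for $n\ge k$.*

*(i) $\|U_nf\|\ge c\|f\|$ for every real $f$ on $\mathcal G_k$.*

*(ii) If $f$ on $\mathcal G_n$ is $k$-local, then $f(G)=\sum_{|J|\le k}\hat f(G_J)$.*

*(iii) If $f$ on $\mathcal G_n$ is $k$-local, integer-valued and nonconstant, and $n\ge k+2$, then $\|f\|\ge cn^2$.*

*Proof.* (i) Fix $g\in\mathcal G_k$. Give actors independent types in $[k]$ with probabilities $w_1,\dots,w_k$. A dyad between types $a\ne b$ takes the value $g_{ab}$, and other dyads are $0$. Then $\mathbb Ef=\mathbb EU_nf$ is a homogeneous polynomial of degree $k$ in $w$, bounded by $\|U_nf\|$ on the simplex. Its coefficient of $w_1\cdots w_k$ is $k!f(g)$. Equivalence of norms on such polynomials gives the claim.

(ii) Möbius inversion gives $f(G)=\sum_J\hat f(G_J)$. If $j>k$, each term of the U-statistic ignores some actor of $[j]$, and so cancels in the alternating sum.

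(iii) Let $\hat f_j$ be the restriction of $\hat f$ to $\mathcal G_j$. By (ii), $f=U_n\sum_{j\le k}\binom njU_k\hat f_j$. Each $\hat f_j$ vanishes on networks with an isolated actor. On tuples with this property the map $(f_j)\mapsto\sum_jU_kf_j$ is injective, because the hat transform of the image recovers $f_j/\binom kj$. By (i), $\|f\|\ge c'\max_j\binom nj\|\hat f_j\|$. Finally $\hat f_1=0$, so some integer-valued $\hat f_j$ with $2\le j\le k$ is nonzero. □

By (i), $U_n$ is injective and has a left inverse with rational entries. Over any field of characteristic zero, the $k$-local functions are the solutions of one fixed system of linear equations with integer coefficients.

**Lemma 2.** *A model is stable at $\theta$ if and only if $\psi_n=U_n\psi_k$ for $k\le n\le N$. In that case*

$$S_n=W(n)^{-1}U_n\psi_k, \tag{3}$$

*where $\binom zkW(z)$ is a matrix polynomial in $z$ of degree at most $k$.*

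*Proof.* Stability says that $\mathbb E_Q(\psi_n-U_n\psi_k)=0$ for all $Q$. The laws in the proof of Lemma 1(i), with $n$ types, show that this forces $\psi_n=U_n\psi_k$. The converse is immediate.

Let $\Sigma_i$ be the covariance between the values of $\psi_k$ on two $k$-sets sharing $i$ actors. Then

$$\mathcal I_n^{-1}=\operatorname{Var}\psi_n=\operatorname{Var}U_n\psi_k=\binom nk^{-1}\sum_{i=0}^k\binom ki\binom{n-k}{k-i}\Sigma_i=:W(n).\qquad\square$$

## 3 Size-Free Scores

Decompose the score by the number of actors involved:

$$s(G)=\sum_{J\subset[n]}(-1)^{n-|J|}S(G_J),\qquad S(G)=\sum_{J\subset[n]}s(G_J)\qquad(G\in\mathcal G_n). \tag{4}$$

Let $s_j$ be the restriction of $s$ to $\mathcal G_j$. Then $s_0=s_1=0$, $s_2=S_2$, and each $s_j$ has mean zero. Since $\Theta$ is connected, (1) holds exactly when $s_j=0$ for all $j\ge3$ and all $\theta$.

### 3.1 Formal models

To obtain a population threshold that does not depend on the model, we work over arbitrary ordered fields.

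**Definition 2** (Stable formal model). *A* formal model *consists of an ordered field $R$, derivations $\partial_1,\dots,\partial_d$ of $R$, and positive functions $P_n:\mathcal G_n\to R$ for all $n\ge0$ that satisfy (A1) and $P_0=1$. Its score is $S_n=(\partial_aP_n/P_n)_{a\le d}$. It is* stable *if $\mathcal I_k$ is invertible and $S_n=\mathcal I_nU_n\psi_k$ for all $n\ge k$.*

Expectations here are finite sums. The identities $S_m=\mathbb E[S_n\mid Y_{[m]}]$, (3) and (4) remain valid.

**Proposition 1** (Size-free scores). *In a stable formal model, $s_j=0$ for $j>kd$. Moreover, there are $d\times d$ matrices $A_j$ over $R$ with $U_ns_j=A_j\psi_n$ whenever $j\le kd\le n$.*

**Proposition 2** (Free dyad law). *If, in addition, the matrix $(\partial_aP_2(y))_{a,y}$ has rank $|\mathcal Y|-1$, then $s_j=0$ for all $j\ge3$.*

The proofs are in Appendices A and B. The idea of the first is as follows. A pole of $W(z)^{-1}\psi_k$ that moved with the parameter would make some probabilities vanish at one sample size but at none of two nearby sizes, and projectivity rules this out. Once the poles are fixed, all values of the score lie in a lattice, and a rational function with values in a lattice is a polynomial.

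### 3.2 Transfer to statistical models

**Lemma 3.** *There is a finite $N_0=N_0(k,|\mathcal Y|)$ with the following property. If $N_0\le N\le\infty$ and the model is stable, then at every $\theta$ we have $s_j=0$ for $kd<j\le N$. If (A4) also holds, then $s_j=0$ for $3\le j\le N$.*

*Proof.* Put $v=kd$. The definition of a stable formal model is a list of first-order sentences in the language of ordered rings, with symbols for the $\partial_a$ and the $P_n(G)$. By Propositions 1 and 2, the list implies this single sentence:

> $s_j=0$ for $v<j\le2v+k$, and also for $3\le j\le v$ if the rank condition holds.

By the compactness theorem, finitely many sentences of the list already imply it. They mention only sizes up to some $N_0\ge2v+k$. Since (A3) gives $d\le|\mathcal G_k|$, we can choose $N_0$ independently of $d$.

Now take a stable statistical model. For each polynomial $p$ with rational coefficients in the variables $P_{\theta,n}(G)$, the set $\{\theta:p=0\}$ is closed, so its boundary is nowhere dense. By Baire's theorem, the parameters lying on none of these countably many boundaries are dense.

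At such a $\theta$, if $p$ vanishes then it vanishes nearby, and so does its gradient. Thus $p\mapsto\partial p/\partial\theta_a$ is a well-defined derivation from the ring generated by the numbers $P_{\theta,n}(G)$ into $\mathbb R$. In characteristic zero it extends to a derivation of $\mathbb R$. The finitely many sentences hold for these derivations, so the displayed conclusion holds at $\theta$.

For $v\le n\le N$, (3) and the injectivity of $U_n$ show that $S_n=\sum_{j\le v}\binom njU_ns_j$ is equivalent to

$$\binom nkU_v\psi_k=\binom nkW(n)\sum_{j\le v}\binom njU_vs_j .$$

Both sides are polynomials in $n$ of degree at most $v+k$. They agree for $v\le n\le2v+k$, and hence for all $n$. Therefore $s_j=0$ for $v<j\le N$.

The rank condition is open, so under (A4) it holds on a dense set of the parameters just considered. Continuity extends both conclusions to every $\theta$. □

## 4 Main Result: Rigidity Theorem

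**Theorem 1** (Rigidity theorem). *Assume (A1)–(A3), and suppose that one of the following holds:*

*(R1) $N=\infty$.*

*(R2) $N\ge N_0(k,|\mathcal Y|)$ and (A4) holds.*

*Then the model is stable if and only if its likelihood has the independent-dyad form (1) for every finite $n\le N$. In that case the set of maximizers of the expected log-likelihood is the same for all $n\ge2$, under every exchangeable truth.*

*Proof.* Under (1), the expected log-likelihood under a truth $Q$ is a constant plus $\binom n2\mathbb E_Q\log q_\theta(Y_{12})$. This proves sufficiency and the last statement. Under (R2), necessity is Lemma 3.

Assume (R1) and stability. By Lemma 3 there is a largest $v$ such that $s_v\ne0$ at some $\theta$. Suppose that $v\ge3$. Fix such a $\theta$, a coordinate direction $e$, and $g\in\mathcal G_v$ with $s(g)\ne0$, where $S$ and $s$ now denote that coordinate. Probabilities refer to $P_\theta$.

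*An upper bound.* By (4) and the continuity of $s$ in $\theta$,

$$\log\frac{P_{\theta+te,n}(G)}{P_{\theta,n}(G)}=tS_n(G)+o(|t|)\,n^v\qquad(t\to0),$$

uniformly in $n$ and $G$. Given $x>0$, choose $t>0$ so that the error is at most $txn^v/2$ at both $t$ and $-t$. Likelihood ratios have mean one, so Markov's inequality gives

$$\mathbb P(|S_n|\ge xn^v)\le2e^{-txn^v/2}\quad\text{for all }n\ge 1. \tag{5}$$

Take disjoint sets $V_1,\dots,V_v$ of $m$ actors each. Let $E_m$ be the event that, for all $a\ne b$, every dyad between $V_a$ and $V_b$ equals $g_{ab}$. Write $V_I=\bigcup_{a\in I}V_a$. On $E_m$,

$$\sum_{I\subset[v]}(-1)^{v-|I|}S(Y_{V_I})=\sum_{J\text{ meeting every }V_a}s(Y_J)=m^vs(g).$$

So some nonempty $I$ has $|S(Y_{V_I})|\ge(2v)^{-v}|s(g)|\,|V_I|^v$. By (5), there is $c>0$ such that

$$\mathbb P(E_m)\le2^{v+1}e^{-cm^v}. \tag{6}$$

*A lower bound.* Nikiforov's theorem [14] says that for each $\alpha>0$ there is $c'>0$ with the following property. Every graph with $M$ vertices, $M$ large, and at least $\alpha M^v$ cliques of size $v$ contains a complete $v$-partite graph with parts of size $\lfloor c'\log M\rfloor$.

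Take $v$ groups of $M$ actors. Join an actor of group $a$ to an actor of group $b\ne a$ when their dyad equals $g_{ab}$. This graph has at most $M^v$ cliques of size $v$. Their expected number is $\gamma M^v$, where $\gamma=P_{\theta,v}(g)>0$. With probability at least $\gamma/2$ there are at least $\gamma M^v/2$ of them.

In that case there is a complete $v$-partite subgraph with parts of size $m=\lfloor c'\log M\rfloor$. Each transversal of its parts has one actor in every group, so each part lies within one group. A union bound and exchangeability give

$$\gamma/2\le M^{vm}\,\mathbb P(E_m)=e^{O(m^2)}\,\mathbb P(E_m).$$

For $v\ge3$ this contradicts (6) as $M\to\infty$. Hence $s_j=0$ for $j\ge3$, which is (1). □

**Remark 1.** Projectivity, stability and a dependent likelihood are compatible in pairs. Blockmodels are projective and dependent. An exponential random graph model with subgraph-density statistics is generally not projective, but its target in mean-value coordinates is the vector of true expected densities, which does not depend on $n$ (compare [9]).

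**Remark 2.** The restriction to finite $\mathcal Y$ cannot be dropped. Let $Y_{ij}=\theta+a_i+a_j+\varepsilon_{ij}$ with independent standard Gaussian terms. The MLE is the sample mean, which is stable. Its information grows like $n$, so (1) fails.

## 5 Consequences for Superpopulation Inference

### 5.1 Binary networks

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal Y=\{0,1\}$, suppose the model is stable, and put $p=q_\theta(1)$. Then $d=1$. In a sample of $n+1$ actors, the degree of one actor is $\mathrm{Binomial}(n,p)$ and is independent of the network among the others. If $N=\infty$, then $P_\theta$ is the Erdős–Rényi law.*

*Proof.* By (1), every score is a multiple of $\nabla p$. So (A3) gives $d=1$, and $p$ ranges over an interval. Write $(G,y)$ for $G$ extended by an actor with tie vector $y$. Projectivity says that

$$\sum_yh_{n+1}(G,y)\,p^{|y|}(1-p)^{n-|y|}=h_n(G).$$

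The polynomials $p^j(1-p)^{n-j}$ are linearly independent, so $\sum_{|y|=j}h_{n+1}(G,y)=\binom njh_n(G)$. This proves the claim about degrees.

It follows that the edge count of every actor set is binomial. Let $N=\infty$. By Hoeffding's inequality and a union bound, with probability tending to one all $V\subset[n]$ span $p\binom{|V|}2+o(n^2)$ edges. By the quasirandom graph theorem [3], all induced subgraph frequencies then converge in probability to their Erdős–Rényi values. Their expectations do not depend on $n$, and they determine $P_\theta$. □

### 5.2 A moving target at the correct density

**Corollary 2.** *Assume (A1)–(A4) and $N_0\le N<\infty$, and suppose that (1) fails. For every $\theta$ in a nonempty open set, there are a size $n$ and a function $r$ on $\mathcal G_N$ with the following property. For all small $\epsilon>0$, the truth $(1+\epsilon r)P_{\theta,N}$ has dyad law exactly $q_\theta$, and yet $\bar\theta_n\ne\bar\theta_k$. For analytic models this holds at almost every $\theta$.*

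*Proof.* The parameters at which the model is unstable and the dyad law has full rank form a nonempty open set. In the analytic case this set has full measure. Fix such a $\theta$, and let $\delta$ be a nonzero coordinate of some $\psi_n-U_n\psi_k$. Both $\psi_n$ and $U_n\psi_k$ have identity covariance with $S_n$, so $\mathbb E_\theta\delta S_n=0$.

Suppose that $U_N\delta=U_Nf$ for a function $f$ of one dyad. Then $\delta=U_nf$, so $\sum_yf(y)\nabla q_\theta(y)=0$. By the rank condition $f$ is constant, and since $\delta$ has mean zero, $\delta=0$. This is a contradiction.

Hence $U_N\delta$ has a nonzero residual $r$ after projection onto the functions $U_Nf$ in $L^2(P_{\theta,N})$. Perturbing by $r$ preserves total mass and the dyad law. By (2), the chosen coordinate of $\bar\theta_n-\bar\theta_k$ has derivative $\mathbb E_\theta r^2>0$. □

The blockmodel of Section 1.1 is binary and has $d=2$, so (1) fails for it and Corollary 2 applies.

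### 5.3 Uniqueness of the truncated likelihood

**Corollary 3.** *Assume (A1)–(A3), $N=\infty$ and stability. Suppose also that, at every $\theta$, resetting each dyad of $P_\theta$ to $0$ independently with probability $\epsilon$ leaves $\bar\theta_k$ unchanged to first order. Then, up to a parameter-free factor, the likelihood is the zero-truncated likelihood*

$$\prod_{i<j:\,G_{ij}\ne0}\frac{q_\theta(G_{ij})}{1-q_\theta(0)}.$$

*Proof.* Theorem 1 gives (1). Resetting changes the dyad law to $(1-\epsilon)q_\theta+\epsilon\delta_0$, so the target has derivative $\mathcal I_2^{-1}S_2(0)$. This vanishes for all $\theta$, so $q_\theta(0)$ is constant. □

In this setting, the two invariances sought in [4] therefore force the form of likelihood proposed there.

### 5.4 The efficiency cost of stability

Consider estimating functions $g_n(G,\theta)\in\mathbb R^d$, for $k\le n\le N$. Call them *regular* if they are continuously differentiable, have mean zero under $P_\theta$, and have $\mathbb E_\theta g_nS_n^\top$ nonsingular. Their targets satisfy (2) with $\psi_n$ replaced by

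$$\chi_n=(\mathbb E_\theta g_nS_n^\top)^{-1}g_n.$$

As in Lemma 2, they are stable exactly when $\chi_n=U_n\chi_k$. The composite score $g_n=U_nS_k$ is stable for every model.

**Corollary 4.** *In the setting of Theorem 1, suppose that (1) fails. Then no regular stable estimating functions attain the information bound $\operatorname{Var}\chi_n=\mathcal I_n^{-1}$ for all $n$ and $\theta$.*

*Proof.* Since $\mathbb E_\theta\chi_nS_n^\top$ is the identity, we have Godambe's decomposition [5]:

$$\operatorname{Var}\chi_n=\mathcal I_n^{-1}+\operatorname{Var}(\chi_n-\psi_n). \tag{7}$$

Attaining the bound would give $\psi_n=\chi_n$, so the model would be stable. □

The running example shows that this cost need not vanish in large populations. The calculation uses an orthogonal expansion of the kind used in low-degree lower bounds [16].

**Proposition 3.** *In the sparse blockmodel, let $c>1$ be known, and fix $k\ge3$ and a nondegenerate compact interval $T\subset(c^{-1/2},1)$. There is $\kappa>0$ such that, for large $N$ and all $\theta\in T$, every regular stable procedure has $\operatorname{Var}\chi_N\ge\kappa$. On the other hand, $\inf_T\mathcal I_N^{-1}\to0$.*

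*Proof.* Put $\eta=c\theta/N$, and let $p_e$ be the probability of edge $e$ given the signs. For a set $F$ of labelled edges, define

$$x_F=\prod_{e\in F}(Y_e-c/N),\qquad y_F=\prod_{e\in F}\frac{Y_e-p_e}{p_e(1-p_e)}.$$

Call $F$ *even* if all its degrees are even. Conditioning on the signs gives

$$\mathbb Ex_Fy_{F'}=\eta^{|F\setminus F'|}\,\mathbf 1\{F'\subset F,\ F\setminus F'\text{ even}\}.$$

For even $F$, define $b_F$ recursively by $\sum_{F'\subset F,\ F'\text{ even}}b_{F'}=|F|$. Let $Z=\theta^{-1}\sum_Fb_F\eta^{|F|}y_F$, summed over even $F$ spanning at most $k$ actors. For every $F$ spanning at most $k$ actors,

$$\mathbb Ex_FZ=\partial_\theta\mathbb Ex_F=\mathbb Ex_FS_N.$$

A stable $\chi_N$ is $k$-local, so $\mathbb E\chi_NZ=\mathbb E\chi_NS_N=1$.

The $y_F$ are orthogonal, with $\mathbb Ey_F^2=O(N^{|F|})$. An even edge set has at least as many edges as the actors it spans, so $\mathbb EZ^2=O(1)$ uniformly on $T$. The Cauchy–Schwarz inequality gives the first claim.

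When $c\theta^2>1$, $\theta$ can be estimated consistently [13]. Suppose $\sup_T\mathcal I_N$ stayed bounded along a subsequence. The total variation distance between the laws at $\theta$ and $\theta'$ is at most $\frac12|\theta-\theta'|\sup_T\mathcal I_N^{1/2}$. It would then stay below $1/2$ for two fixed nearby parameters, contradicting consistency. □

Taking $\chi_N=U_N\psi_k$ in (7) gives $\sup_T\operatorname{Var}(\psi_N-U_N\psi_k)\ge\kappa-o(1)$. Thus the gap between the MLE's influence functions at sizes $k$ and $N$ does not close as $N$ grows.

## 6 Discussion

In the settings of Theorem 1, an investigator who wants an exactly size-invariant measure of dependence has to give something up. One option is to give up full likelihood and use a composite score, at a cost in efficiency. Another is to give up projectivity and report mean-value parameters. A better projective likelihood is not an option.

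Several questions remain.

- The threshold $N_0$ comes from compactness, and we have no numerical bound for it.
- For finite $N\ge N_0$ without (A4), Lemma 3 shows that a stable likelihood is, up to a parameter-free factor, a product of size-independent factors on at most $kd$ actors. We have not classified those models.
- We treat stability of the whole parameter under all small perturbations. A single coordinate may be stable when the others are not, and stability over a narrower class of truths is a weaker requirement.
- The theorem does not cover unbounded outcomes, likelihoods that use actor labels such as arrival order, or designs in which isolated actors go unobserved.

## A Proof of Proposition 1

Until the last step we work with one derivation $\partial$, and $S_n$ denotes the corresponding coordinate of the score. Let $C=\{x\in R:\partial x=0\}$. Extend $\partial$ to the algebraic closure $\bar R$, where it vanishes on all elements algebraic over $C$.

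By (3), $S_n=U_n\sigma(n)$ for $n\ge k$. Here each $\sigma(z;g)$, $g\in\mathcal G_k$, is a rational function over $R$ with no pole at an integer $n\ge k$. We repeatedly use the fact that an integer relation $\sum_Gm_GS(G)=0$ gives $\prod_GP(G)^{m_G}\in C$.

**Step 1: the probabilities have finite transcendence degree.** Let $D=|\mathcal G_k|$. For fixed $n\ge k$, the values of $S_n$ lie in the $\mathbb Q$-span of the $D$ elements $\sigma(n;g)$. So any $D+1$ values of $P_n$ are algebraically dependent over $C$. By projectivity, the fields $C(P_n(G):G\in\mathcal G_n)$ increase with $n$. Their union $L$ therefore has transcendence degree at most $D$ over $C$.

**Step 2: every pole $\rho\in\bar R$ of $\sigma$ has $\partial\rho=0$.** Suppose that $\partial\rho\ne0$, so that $\rho$ is transcendental over $C$. Let $L'$ be generated over $L$ by all poles and coefficients in the partial fraction expansions of the $\sigma(z;g)$. Choose a transcendence basis $x_1=\rho,x_2,\dots,x_r$ of $L'$ over $C$. Extend it to a transcendence basis $x_1,\dots,x_{r'}$ of $L'(\partial x_1,\dots,\partial x_r)$. Let $\Omega$ and $F$ be the algebraic closures in $\bar R$ of $C(x_1,\dots,x_{r'})$ and $C(x_2,\dots,x_{r'})$.

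The field of Puiseux series in $t$ over $F$ is algebraically closed. So for each integer $n$, the substitution $\rho\mapsto n+t$ extends to an $F$-embedding of $\Omega$ into it. Write $\operatorname{ord}$ for the order in $t$.

Any fixed nonzero $\omega\in\Omega$ has order $0$ for all large $n$. Indeed, the coefficients of the minimal polynomials of $\omega$ and $1/\omega$ over $F(\rho)$ have only finitely many poles.

Let $D_i$ be the derivation of $\Omega$ over $C$ with $D_ix_j=\mathbf 1\{i=j\}$. Derivations extend uniquely to algebraic extensions. Hence $\partial=\sum_{i\le r}(\partial x_i)D_i$ on $L'$. For the same reason, under the embedding $D_1$ acts as $d/dt$ and the other $D_i$ act on coefficients. For large $n$, it follows that $\operatorname{ord}\partial\rho=0$ and

$$\frac{\partial f}{f}=(\operatorname{ord}f)\frac{\partial\rho}{t}+\text{terms of order}>-1\qquad\text{for all }f\in L^\times. \tag{8}$$

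Choose an integer $\beta\ge1$ such that neither $\rho+\beta$ nor $\rho-\beta$ is a pole. Let $\rho'$ be any pole and $j\in\{-\beta,0,\beta\}$. For large $n$, the element $n+j-\rho'=(\rho+j-\rho')-t$ has order $0$ unless $j=0$ and $\rho'=\rho$. By the partial fraction expansions, every $\sigma(n\pm\beta;g)$ has order at least $0$, while some $\sigma(n;g)$ has order at most $-1$.

Put $\lambda_m(G)=\operatorname{ord}P_m(G)$. By (8), $\lambda_{n\pm\beta}\equiv0$. Since $\sigma(n;g)$ is a rational combination of values of $S_n$, some value of $S_n$ has order at most $-1$, so $\lambda_n\not\equiv0$. Every integer relation among the values of $S_n$ also holds for $\lambda_n$. Hence $\lambda_n=U_nf$ for a nonzero rational-valued $f$ on $\mathcal G_k$.

Each $P_n(G)$ is a finite sum of values of $P_{n+\beta}$, so $\lambda_n\ge0$. Each $P_{n-\beta}(G)$ has order $0$ and is the sum of $P_n$ over the extensions of $G$, so some extension has $\lambda_n=0$. Thus any network in $\mathcal G_n$ can be turned into a zero of $\lambda_n$ by changing the dyads at $\beta$ actors. Such a change affects at most a fraction $k\beta/n$ of the terms of $U_nf$. Therefore

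$$\|U_nf\|\le\frac{2k\beta}{n}\|f\|,$$

which contradicts Lemma 1(i) for large $n$.

**Step 3: the values of the score span a finite-dimensional space over $\mathbb Q$.** By Step 2, the monic least common denominator $b(z)$ of the $\sigma(z;g)$ has coefficients in $C$. So all values of $S_n$, $n\ge k$, lie in the $C$-span of the coefficients $e_1,\dots,e_l$ of the polynomials $b(z)\sigma(z;g)$. Adjoin indeterminates $y_i$ with $\partial y_i=e_i$. Each of these score values is then $\partial u$ for a $C$-linear combination $u$ of the $y_i$.

Ax's theorem [1, Theorem 3] concerns a differential field of characteristic zero with constants $C'$. Suppose that $\partial u_i=\partial p_i/p_i$ for $1\le i\le M$, and that the $u_i$ are $\mathbb Q$-linearly independent modulo $C'$. Then $C'(u_1,p_1,\dots,u_M,p_M)$ has transcendence degree at least $M+1$ over $C'$.

Apply this to $M$ score values that are linearly independent over $\mathbb Q$, with the $p_i$ the corresponding probabilities. By Step 1 the transcendence degree is at most $l+D$, so $M<l+D$. The sizes $n<k$ contribute only finitely many further values.

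**Step 4: the values of the score lie in a lattice.** Choose finitely many probabilities whose scores span the space of Step 3. Let $K\subset R$ be the field they generate over $C$. Every $P_n(G)$ has a positive integer power in $K$.

We claim that $P_n(G)\in K$, by the classical argument for sums of positive radicals. Any $K$-embedding of $K(P_n(G):G\in\mathcal G_n)$ into $\bar R$ multiplies each $P_n(G)$ by a root of unity $\zeta_G$, and fixes $\sum_GP_n(G)=1$. Write $\bar R=R'(\sqrt{-1})$, where $R'$ is the real closure of $R$, and take real parts:

$$\sum_G(1-\operatorname{Re}\zeta_G)P_n(G)=0.$$

By positivity every $\zeta_G$ equals $1$, which proves the claim.

Let $z_1,\dots,z_r$ be a transcendence basis of $K$ over $C$. If it is empty, this coordinate of the score vanishes and there is nothing to prove. Otherwise, let $F_i$ be the algebraic closure of $C(z_j:j\ne i)$. Then $KF_i$ is a function field in one variable over $F_i$. An element of $K^\times$ with no zero or pole in any of these fields lies in every $F_i$. It is therefore algebraic over $C$, and so lies in $C$. Thus the orders at the places of these fields embed $K^\times/C^\times$ in a free abelian group.

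Let $\Gamma$ be the group generated by $C^\times$ and all the $P_n(G)$. By Step 3, $\Gamma/C^\times$ has finite rank, so it is finitely generated. Its image $\Lambda$ under $f\mapsto\partial f/f$ is a finitely generated additive group containing every $S_n(G)$.

**Step 5: $s_j=0$ for large $j$.** We first show that a rational function $\varphi\in R(z)$ with $\varphi(n)\in\Lambda$ for all large $n$ is a polynomial. Write $\varphi(n)=\sum_im_i(n)\omega_i$ in a $\mathbb Z$-basis $(\omega_i)$ of $\Lambda$. Clear the denominator of $\varphi$ and expand in a $\mathbb Q$-basis of $R$. This gives a linear system for the $m_i(n)$ with coefficients in $\mathbb Q[n]$ and a unique rational solution for each large $n$. By Cramer's rule, each $m_i$ eventually agrees with a rational function over $\mathbb Q$. The polynomial part of that function has values with bounded denominators, and the remainder tends to zero. Since $m_i(n)$ is an integer, the remainder vanishes.

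For $g\in\mathcal G_j$ with $j\le k\le n$,

$$S_n(g^{(n)})=\binom nk^{-1}\sum_{I\subset[j]}\binom{n-j}{k-|I|}\sigma\big(n;(g_I)^{(k)}\big).$$

This is rational in $n$ with values in $\Lambda$, so it is a polynomial. We may therefore write $\hat S_n(g)=\sum_lc_l(g)\binom{n-j}{l}$, with finitely many terms. By Lemma 1(ii), for $n\ge k$,

$$S_n(G)=\sum_{J\subset[n]}s'(G_J),\qquad\text{where}\quad s'(H)=\sum_{|J|\le k}c_{|H|-|J|}(H_J).$$

Here $|H|$ is the number of actors in $H$, and $s'$ vanishes on large networks.

Now fix any $m$ and $G\in\mathcal G_m$. By exchangeability, $\mathbb E\big[\sum_{J\subset[n]}s'(Y_J)\mid Y_{[m]}=G\big]$ is a polynomial in $n\ge m$. It equals $S_m(G)$ for large $n$, and hence also at $n=m$. So the representation holds at every size, and $s'=s$ by (4).

**Step 6: the order is at most $kd$.** Return to the vector score, and choose $v\ge kd$ with $s_j=0$ for $j>v$. By (3), (4) and injectivity,

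$$W(n)^{-1}U_v\psi_k=\sum_{j\le v}\binom njU_vs_j\qquad(n\ge v).$$

The coordinates of $U_v\psi_k$ are linearly independent. Hence $W(z)^{-1}$ is a matrix polynomial $\sum_j\binom zjA_j$, and $U_vs_j=A_jU_v\psi_k$. Since $\binom zkW(z)$ has degree at most $k$, Cramer's rule bounds the degree of $W(z)^{-1}$ by $k+k(d-1)=kd$. So $A_j=0$ and $s_j=0$ for $j>kd$. Injectivity gives $U_ns_j=A_j\psi_n$ for all $n\ge kd$. □

## B Proof of Proposition 2

The *profile* of an actor is the vector $c\in\mathbb Z^{\mathcal Y}$ counting its dyads of each value. For $G\in\mathcal G_n$, let $\pi_G(c)$ be the conditional probability that actor $n+1$ has profile $c$, given $Y_{[n]}=G$.

**Step 1: for large $n$, $\pi_G$ does not depend on $G$.** By the rank condition, the coordinates of $s_2$ span all mean-zero functions on $\mathcal Y$. By Proposition 1, $U_{n+1}s_2=A_2\mathcal I_{n+1}^{-1}S_{n+1}$. So for each $a\in\mathcal Y$ there is an $R$-linear combination $D_a$ of the derivations such that

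$$D_aP_{n+1}(H)=(e_a(H)-\mu_a)P_{n+1}(H).$$

Here $e_a$ counts the dyads with value $a$, and $\mu_a$ is its mean. Put $m_a(G)=\sum_cc_a\pi_G(c)$. Summing over extensions of $G$ gives

$$\frac{D_aP_n(G)}{P_n(G)}=e_a(G)-\mu_a+m_a(G),\qquad D_a\pi_G(c)=(c_a-m_a(G))\,\pi_G(c).$$

The first identity shows that $m_a$ is $k$-local.

Let $f_G(w)=\sum_c\pi_G(c)w^c$, and consider the formal power series $\Phi_G(t)=\log f_G(e^t)$. With $D_a$ acting on coefficients, the second identity reads

$$D_a\Phi_G=\frac{\partial\Phi_G}{\partial t_a}-m_a(G).$$

The linear coefficients of $\Phi_G$ are the $m_a(G)$. Each higher coefficient is a rational multiple of some $D_a$ applied to a coefficient of degree one less. Derivations preserve $k$-locality, so every coefficient of $\Phi_G$ is a $k$-local function of $G$.

Consequently, if integers $(\nu_G)$ annihilate all $k$-local functions, then $\sum_G\nu_G\Phi_G=0$, and so $\prod_Gf_G^{\nu_G}=1$. By unique factorization, the multiplicity of any irreducible polynomial in $f_G$ is a $k$-local function of $G$. Its values lie in $\{0,\dots,n\}$, so for large $n$ it is constant by Lemma 1(iii). Since $f_G(1,\dots,1)=1$, all the $f_G$ coincide.

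**Step 2: the score contribution of an actor depends only on its own dyads.** Fix one derivation $\partial$, with $C$ and $\Gamma$ as in Appendix A. For a network $H$ with a marked actor $o$, let $H^o$ be obtained by setting every dyad not containing $o$ to $0$. Define

$$r(H,o)=\frac{P(H)/P(H-o)}{P(H^o)/P(H^o-o)},\qquad\delta(H,o)=\frac{\partial r(H,o)}{r(H,o)}.$$

The denominator of $r$ depends only on the profile of $o$. Fix a large network $H-o$ and a profile. By Step 1, the average of $r$ over all ways of attaching $o$ with that profile is $1$.

Now let $H$ be arbitrary and fix an actor $u\ne o$. Form $H_m$ by replacing $u$ with $m\ge0$ copies, with value $0$ on the dyads between copies. By Proposition 1 and (4), $\delta(H_m,o)$ is a polynomial in $m\ge0$.

Consider the ways of attaching $o$ to $H_m-o$ with the profile it has in $H_m$. In each, at most $|H|$ of its dyads differ from $H_{ou}$. Up to permutations of the copies, there are therefore at most $M$ such attachments, with $M$ independent of $m$. For large $m$, grouping the terms of the average gives

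$$u_1+\dots+u_{M'}=1,\qquad M'\le M. \tag{9}$$

Each $u_i$ is a positive element of $\Gamma$, and $u_1$ is a rational multiple of $r(H_m,o)$.

The Brownawell–Masser theorem [2] concerns a function field in one variable over an algebraically closed field of characteristic zero. Suppose that (9) holds there, that no nonempty subsum of the $u_i$ vanishes, and that all their zeros and poles lie in a finite set $\Sigma$. Then the degrees of the $u_i$ are bounded in terms of $M$, $|\Sigma|$ and the genus.

In (9), positivity excludes vanishing subsums. Apply the theorem in each field $KF_i$ from Step 4 of Appendix A. The set $\Sigma$ can be chosen independently of $m$, because $\Gamma/C^\times$ is finitely generated. The orders at these places determine an element of $\Gamma$ modulo $C^\times$. So $r(H_m,o)$ falls in finitely many classes modulo $C^\times$, and $\delta(H_m,o)$ takes finitely many values. Being a polynomial in $m$, it is constant.

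Comparing $m=1$ with $m=0$ gives $\delta(H,o)=\delta(H-u,o)$. Deleting the other actors one at a time gives $\delta(H,o)=0$. By (4), this says that

$$\sum_{J\ni o}s(H_J)=\sum_{J\ni o}s\big((H^o)_J\big)\qquad\text{for all }(H,o).$$

**Step 3: conclusion.** Möbius inversion gives $s(H)=s(H^o)$ for all $(H,o)$. If $H$ has at least three actors, applying this at three different actors in turn reduces $H$ to the empty network. So $s_j$ is constant for $j\ge3$. It has mean zero, and therefore vanishes. □
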